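# Polynomial-time Planning in Average Risk-aware MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming solves risk-neutral average cost Markov decision processes (MDPs) in polynomial time. When a dynamic risk measure replaces the expectation, relative value iteration can need exponentially many steps, and the best general bound is quasi-polynomial. We prove that planning takes polynomial time for every risk map whose slopes stay within a fixed ratio of the transition probabilities. The map is accessed only through an evaluation oracle. It need not be convex or law invariant, and transitions may be dense. This covers all the shortfall, optimized certainty equivalent and spectral risk measures for which Wang and Delage verified their convergence conditions, and it removes their ergodicity assumption. The algorithm reduces planning to polynomially many deterministic mean-payoff games, which were recently shown to be solvable in polynomial time. Conversely, every non-concave law-invariant measure in this class encodes mean-payoff games with polylogarithmic overhead.

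## 1 Introduction

The long-run average cost is the usual criterion for systems that operate indefinitely. Part of its appeal is computational: every finite risk-neutral MDP can be solved by linear programming, whatever its chain structure and however slowly it mixes (Puterman, 1994). Risk-sensitive versions go back to Howard and Matheson (1972). Ruszczyński (2010) and Shen et al. (2013) developed a general theory in which a risk map replaces each conditional expectation.

Wang and Delage (2025) set out to give the average risk-aware problem efficient algorithms. They proved that relative value iteration (RVI) converges under a Doeblin condition. They verified this condition for strongly ergodic MDPs and three families of risk measures with bounded slopes.

Convergence, however, does not imply polynomial time. Consider two states with costs 0 and 1 that switch with probability $p$. Started at zero with the first state as reference, risk-neutral RVI estimates the average cost by at most $pt$ after $t$ steps, whereas the answer is $1/2$. The number of steps is thus exponential in the encoding length of $p$. Linear programming avoids this in the risk-neutral case. For a risk-averse agent, the corresponding program is not convex.

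Related questions have been studied for robust MDPs. Grand-Clément and Petrik (2022) obtain a convex program after regularization, with exponentially large coefficients. Suilen and Pérez (2026) place discounted robust MDPs with $(s,a)$-rectangular polyhedral ambiguity sets in NP and show that they encode parity games. For a general contraction in the maximum norm, polynomially many evaluations suffice to approximate the fixed point (Chen et al., 2024). To our knowledge, the best running time is quasi-polynomial (Soleymani and Farina, 2026).

The closest results concern games. Mean-payoff games were solved first in quasi-polynomial time (OpenAI, 2026) and then in polynomial time (Lu et al., 2026; arXiv:2612.09645). Values of concurrent stochastic games can also be approximated in polynomial time (arXiv:2612.28612). These results take an explicit finite game as input, so they cover risk maps with a small game representation, such as the expectile. A general risk map gives the adversary infinitely many actions, and discretizing them produces a game of exponential size.

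Our contributions are as follows.

1. **Planning.** For every fixed slope ratio $\kappa$, we compute the optimal average risk of a communicating MDP to accuracy $\varepsilon$, together with an $\varepsilon$-optimal policy, in time polynomial in the input length and $\log(1/\varepsilon)$. The risk map is a black box, and the number of successors of a state is unrestricted. The same holds for discounted problems whose discount factor is written in binary.
2. **Chain structure.** Under the asymptotic coherence condition of Wang and Delage, the result extends to every finite MDP. For planning, this confirms their conjecture that strong ergodicity can be weakened.
3. **Converse.** Every non-concave law-invariant risk measure with bounded slope encodes mean-payoff games in nearly linear time. Any planner for such a measure is therefore also a solver for two-player games.

The algorithm refines explicit lower models of the risk map. Each round produces useful information at some state, but we cannot tell which one. The main step shows that pointwise minima of only $\kappa$ past iterates suffice to extract this information, so all candidates can be tried. Charging each round to an unknown part of a fixed solution is in the spirit of Clarkson (1995), and intersecting examples is a standard device in exact learning (Angluin et al., 1992).

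Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 derives the planning results. Section 5 gives the converse, and Section 6 concludes. Pseudo-code and proofs are in the appendices.

## 2 Preliminaries

*Notations:* For a finite set $\mathcal X$, let $\mathcal L(\mathcal X)$ be the real functions on $\mathcal X$, ordered pointwise. Scalars are identified with constant functions. We write $\|v\|_{sp}=\max v-\min v$ and $v^x:=v-v(x)$. The *meet* $v\wedge w$ is the pointwise minimum.

### 2.1 Risk Maps

An MDP has $n$ states $\mathcal X$ and a finite set $\mathcal K$ of state-action pairs. Its transition probabilities $P(y|x,a)$ and costs $c(x,a)\in[-\bar C,\bar C]$ are rational, with $\bar C\ge1$. We write $\mathbb E_{x,a}$ for expectation under $P(\cdot|x,a)$.

**Definition 2.1.** A *risk map* assigns to each $(x,a)\in\mathcal K$ a monetary risk measure $\mathcal R_{x,a}:\mathcal L(\mathcal X)\to\mathbb R$. That is, $\mathcal R_{x,a}$ is monotone, $\mathcal R_{x,a}(0)=0$, and $\mathcal R_{x,a}(v+t)=\mathcal R_{x,a}(v)+t$ for $t\in\mathbb R$.

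**Assumption 2.2 (Bounded slope).** There are given rationals $0<\lambda\le1\le L$ such that, for all $(x,a)\in\mathcal K$ and $v\ge w$,

$$\lambda\,\mathbb E_{x,a}[v-w]\le\mathcal R_{x,a}(v)-\mathcal R_{x,a}(w)\le L\,\mathbb E_{x,a}[v-w].\tag{1}$$

Decreasing $\lambda$ if necessary, we take the *slope ratio* $\kappa:=L/\lambda$ to be an integer of at least 2.

The three families of Wang and Delage satisfy this assumption. The lower bounds below already appear in their proofs.

**Example 2.3 (Utility-based shortfall risk).** Let $\ell(0)=0$, and let the difference quotients of $\ell$ lie in $[\epsilon_1,L_1]\subset(0,\infty)$. Define $\mathcal R(v)$ by $\mathbb E[\ell(v-\mathcal R(v))]=0$. Subtracting the equations for $v$ and $w$ gives $\mathcal R(v)-\mathcal R(w)=\mathbb E[q(v-w)]/\mathbb E[q]$ for some $q$ with values in $[\epsilon_1,L_1]$. Hence (1) holds with $L=1/\lambda=L_1/\epsilon_1$.

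**Example 2.4 (Optimized certainty equivalent).** Let $\ell$ also be convex with $1\in\partial\ell(0)$, and put $\mathcal R(v)=\inf_\xi\{\xi+\mathbb E[\ell(v-\xi)]\}$. The bounds (1), with $\lambda=\epsilon_1$ and $L=L_1$, hold for each $\xi$ and pass to the infimum.

**Example 2.5 (Spectral risk).** Let $\mathcal R(v)=\int_0^1\phi(t)F_v^{-1}(t)\,dt$, where the spectrum $\phi$ has integral one and values in $[\lambda,L]$. Since $v\ge w$ implies $F_v^{-1}\ge F_w^{-1}$, (1) holds.

For fixed $\lambda$ and $L$, the class is closed under mixtures, suprema and infima. The next condition is needed only for MDPs that are not communicating.

**Assumption 2.6 (Asymptotic coherence).** The limit $\mathcal R^\infty_{x,a}(v):=\lim_{t\to\infty}\mathcal R_{x,a}(tv)/t$ exists for all $(x,a)$ and $v$.

The limit inherits (1), and it equals $\mathcal R$ when $\mathcal R$ is positively homogeneous. Wang and Delage verify this assumption for their three families.

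### 2.2 Average Risk-aware MDPs

For a decision rule $\pi$, define

$$\mathcal G^\pi(v)(x)=\sum_a\pi(a|x)\big[c(x,a)+\mathcal R_{x,a}(v)\big],\qquad \mathcal G(v)(x)=\min_a\big[c(x,a)+\mathcal R_{x,a}(v)\big].$$

Both operators are monotone and commute with adding constants, so they are nonexpansive in the maximum norm. The average risk of a Markov policy $\boldsymbol\pi=(\pi_0,\pi_1,\dots)$ and the optimal average risk are

$$J_\infty(\boldsymbol\pi)=\limsup_{T\to\infty}\frac1T\,\mathcal G^{\pi_0}\cdots\mathcal G^{\pi_T}(0),\qquad J^*=\inf_{\boldsymbol\pi}J_\infty(\boldsymbol\pi).$$

Both are functions of the initial state.

We access $\mathcal R$ through an *evaluation oracle*. Given $(x,a)$, a rational $v$ and a rational $\delta>0$, it returns a rational of polynomial length within $\delta$ of $\mathcal R_{x,a}(v)$. In the examples, the oracle runs in polynomial time whenever the loss, or the integral of the spectrum, can be evaluated in polynomial time.

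Throughout, $\Lambda$ denotes the total binary length of the input, including the accuracy $\varepsilon\in(0,1)$. Running times count bit operations and oracle calls.

### 2.3 Mean-payoff Games

In a mean-payoff game, Max and Min move a token on a finite weighted directed graph without sinks. The owner of the current vertex chooses the next edge, and Max receives the long-run average weight. Both players have positional strategies that are optimal from every vertex (Ehrenfeucht and Mycielski, 1979). The value is the limit of the normalized finite-horizon values (Zwick and Paterson, 1996).

**Theorem 2.7 (Lu et al., 2026; see also arXiv:2612.09645).** *For a mean-payoff game with integer weights written in binary, the values and a pair of positional strategies optimal from every vertex can be computed in deterministic polynomial time.*

Theorem 2 of Lu et al. treats deterministic discounted games, and this form follows by the reduction of Zwick and Paterson. It is the only recent result that we use. Independently of it, our algorithms are polynomial-time reductions to mean-payoff games for each fixed $\kappa$.

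## 3 An Algorithm for the Optimality Inequality

The basic task is to find, for a given $g$, a function $h$ with $\mathcal G(h)\ge h+g$. Such an $h$ certifies that $J^*\ge g$. Put

$$F_{x,a}(w):=c(x,a)-g+\mathcal R_{x,a}(w).$$

The inequality then reads $F_{x,a}(h^x)\ge0$ for all $(x,a)\in\mathcal K$.

### 3.1 Lower Models

Let $\psi(t):=\min\{\lambda t,Lt\}$. Applying (1) from $w$ down to $w\wedge z$, and then up to $z$, gives

$$F_{x,a}(z)\ge F_{x,a}(w)+\mathbb E_{x,a}[\psi(z-w)].\tag{2}$$

Thus each evaluation yields a global lower bound. Fix $\eta>0$, and let $\hat F_{x,a}(w)\in[F_{x,a}(w)-\eta,\,F_{x,a}(w)]$ be an estimate obtained from the oracle. Given finite nonempty sets $W_x\subset\mathcal L(\mathcal X)$, define the *lower model*

$$M_{x,a}(u):=\max_{w\in W_x}\Big\{\hat F_{x,a}(w)+\mathbb E_{x,a}[\psi(u^x-w)]\Big\}\le F_{x,a}(u^x).\tag{3}$$

**Lemma 3.1.** *Given a model (3) with rational data and a rational $H\ge1$, one can find, in time polynomial in their encoding length and that of $\eta$, a rational $u\in\mathcal L(\mathcal X)$ satisfying one of the following:*

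- *(A) $M_{x,a}(u)\ge0$ for all $(x,a)\in\mathcal K$;*
- *(B) $\min_aM_{x,a}(u)\le\eta$ for every $x$ with $u(x)\le\min u+H$.*

The proof solves one mean-payoff game. In case (A), $u$ satisfies the optimality inequality. In case (B), we use $u$ to improve the model.

### 3.2 Refinement by Meets

The algorithm keeps a list $Z_x$ at each state, initially containing only the constant function $H$. In each round it sets

$$W_x:=\{z_1\wedge\dots\wedge z_\kappa:\ z_1,\dots,z_\kappa\in Z_x\},\tag{4}$$

with repetitions allowed, and applies Lemma 3.1. If (A) fails, it adds a rounded copy of $u^x$ to $Z_x$ for every $x$. Algorithm 1 in Appendix A gives the details.

**Theorem 3.2.** *Suppose Assumption 2.2 holds. Given rationals $g$, $H\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 either returns $h$ with $\mathcal G(h)\ge h+g$, or correctly reports that no $v$ with $\|v\|_{sp}\le H$ satisfies $\mathcal G(v)\ge v+g+\varepsilon$. It uses at most*

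$$1+\kappa^2|\mathcal K|\,\lceil\log_2(8HL/\varepsilon)\rceil$$

*rounds and time $(\kappa\Lambda)^{O(\kappa)}$.*

To see why, fix a solution $v$. At a state $x$ maximizing $v-u$, the new vector $z$ dominates $v^x$. Let $D(z)$ be its expected excess over $v^x$ under an action that attains the minimum in (B). We show that every $w\in W_x$ dominating $v^x$ satisfies

$$D(z)\le(\kappa-1)\big(D(w)-D(w\wedge z)\big).$$

Along $\kappa$ successive meets, the right side telescopes. One of the next $\kappa$ useful vectors is therefore closer to $v^x$ by a factor $1-1/\kappa$.

This closer vector is itself a member of $Z_x$. The argument can restart from it, so meets of more than $\kappa$ vectors are never needed.

## 4 Planning in Polynomial Time

### 4.1 Terminating and Discounted Problems

Consider an MDP with a terminal state $o$ that has no actions. Call it *terminating* if every nonempty $S\subseteq\mathcal X\setminus\{o\}$ contains a state all of whose actions leave $S$ with positive probability.

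**Theorem 4.1.** *Under Assumption 2.2, a terminating MDP has a unique $V^*$ with $V^*(o)=0$ and $V^*=\mathcal G(V^*)$ on $\mathcal X\setminus\{o\}$. It can be computed to accuracy $\varepsilon$ in time $(\kappa\Lambda)^{O(\kappa)}$. The same bound holds, in any MDP, for the solution of*

$$V(x)=\min_a\{c(x,a)+\gamma\mathcal R_{x,a}(V)\},$$

*where the rational $\gamma\in(0,1)$ is part of the input.*

### 4.2 Average Risk

An MDP is *communicating* if every state can be reached from every other state with positive probability under some policy. This is weaker than the strong ergodicity of Wang and Delage.

**Theorem 4.2.** *For a communicating MDP satisfying Assumption 2.2, one can compute in time $(\kappa\Lambda)^{O(\kappa)}$ a number $g$, a function $h$ and a stationary deterministic policy $\pi$ such that*

$$h+g-\varepsilon\le\mathcal G(h)\le\mathcal G^\pi(h)\le h+g+\varepsilon.$$

*In particular, $g-\varepsilon\le J^*\le J_\infty(\pi)\le g+\varepsilon$.*

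In a general MDP, the optimal average risk depends on the initial state. The limit map $\mathcal R^\infty$ determines how the agent weighs recurrent classes with different long-run risks.

**Theorem 4.3.** *Suppose Assumptions 2.2 and 2.6 hold, and evaluation oracles for $\mathcal R$ and $\mathcal R^\infty$ are available. For every finite MDP, one can compute in time $(\kappa\Lambda)^{O(\kappa)}$ a function $\hat J$ and a stationary deterministic policy $\pi$ such that*

$$\|\hat J-J^*\|_\infty\le\varepsilon,\qquad J_\infty(\pi)\le J^*+\varepsilon.$$

For a fixed risk measure, $\kappa$ is a constant and these bounds are polynomial. Small transition probabilities enter only through their encoding length.

## 5 Risk-aware Planning Encodes Games

If the risk map is concave, the set $\{h:\mathcal G(h)\ge h+g\}$ is convex, and convex programming applies. Any failure of concavity, however small, is enough to simulate an adversary.

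**Theorem 5.1.** *Let $\rho$ be a law-invariant monetary risk measure on finitely supported distributions that can be evaluated in polynomial time. Suppose that it satisfies (1), with the same constants, on every finite probability space, and that it is not concave.*

*Consider a mean-payoff game with $m\ge2$ edges, integer weights of absolute value at most $W\ge1$, and a vertex $i_0$. In time $m\,\mathrm{polylog}(mW)$ one can construct a communicating MDP with $O(m\log(mW))$ states, using $\rho$ at every state-action pair, and a number $\varepsilon=\Omega(1/(m^2W))$, such that:*

- *$J^*\ge\varepsilon$ if the value of $i_0$ is nonnegative;*
- *$J^*\le-\varepsilon$ otherwise.*

*The implied constants depend only on $\rho$.*

## 6 Conclusion and Future Research

For risk maps with a fixed slope ratio, average risk-aware planning can be done in polynomial time, as in the risk-neutral case. Mean-payoff games take over the role of linear programming.

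The result has two main limitations. First, the exponent grows linearly with $\kappa$, so Algorithm 1 is not a practical replacement for RVI. We do not know whether time polynomial in both $\kappa$ and $\Lambda$ is possible. Second, Assumption 2.2 includes mean-CVaR but excludes pure conditional value-at-risk (CVaR) and the entropic risk measure, as do the slope conditions of Wang and Delage. A polynomial bound for arbitrary monetary risk maps is not established here.

## References

- D. Angluin, M. Frazier and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9, 1992.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.
- X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.
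- L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.
- A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory*, 8, 1979.
- J. Grand-Clément and M. Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18, 1972.
- T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
- X. Mu, L. Pomatto, P. Strack and O. Tamuz. Background risk and small-stakes risk aversion. *American Economic Review: Insights*, 6, 2024.
- OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
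- A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming*, 125, 2010.
- Y. Shen, W. Stannat and K. Obermayer. Risk-sensitive Markov control processes. *SIAM Journal on Control and Optimization*, 51, 2013.
- A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.
- M. Suilen and G. A. Pérez. On the complexity of robust Markov decision processes and bisimulation metrics. arXiv:2604.26748, 2026.
- W. Wang and E. Delage. Planning and learning in average risk-aware MDPs. *NeurIPS*, 2025. arXiv:2503.17629.
- U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science*, 158, 1996.
- *Explicit strongly polynomial bounds for mean-payoff and parity games*. arXiv:2612.09645, 2026.
- *Approximating the values of concurrent stochastic games in polynomial time*. arXiv:2612.28612, 2026.

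# Appendices

## A Algorithm Pseudo-code

**Algorithm 1: Refinement by meets**

1. **Input:** $g$, $H$, $\varepsilon$. Set $\eta\leftarrow\varepsilon/4$, $B\leftarrow\lceil\log_2(2HL/\eta)\rceil$ and $N\leftarrow\kappa^2B|\mathcal K|$.
2. Set $Z_x\leftarrow\{H\}$ for all $x\in\mathcal X$.
3. Repeat $N+1$ times:
   - Form the sets $W_x$ by (4), and query the oracle to build the model (3).
   - Compute $u$ by Lemma 3.1. If (A) holds, **return** $h=u$.
   - For each $x$, round the entries of $u^x$ down to multiples of $\eta$, clip them to $[-H,H]$, and add the result to $Z_x$.
4. **Report** that no suitable $v$ exists.

## B Proofs

### B.1 Proof of Lemma 3.1

A *min-max circuit* is an acyclic circuit whose gates take the minimum or maximum of two inputs, or add a rational constant. An *averaging circuit* may also take rational convex combinations of two inputs. Both kinds compute monotone maps that commute with adding constants, and are therefore nonexpansive.

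We first remove averages, so that only deterministic games are needed. The folding step resembles the construction of Ben-Tal and Nemirovski (2001).

**Lemma B.1.** *Given an averaging circuit $T$ and rationals $R,\delta>0$, one can construct in polynomial time a min-max circuit $\tilde T$ with $\|\tilde T(u)-T(u)\|_\infty\le\delta$ whenever $\|u\|_{sp}\le R$.*

*Proof.* Let $C$ be the sum of the absolute values of the additive constants in $T$. Every gate value lies in $[\min u-C,\max u+C]$, so the inputs of each gate differ by at most $\Delta:=R+2C$.

If $|a-b|\le\Delta$, the map

$$(a,b)\mapsto\big(\max\{a,b\}-\Delta/4,\ \min\{a,b\}+\Delta/4\big)$$

preserves the sum and produces two entries that differ by at most $\Delta/2$. Repeat it with $\Delta/2,\Delta/4,\dots$. After $t$ steps, either entry is within $2^{-t}\Delta$ of $(a+b)/2$.

Truncating the weight of a convex combination to $t$ binary digits changes its value by at most $2^{-t}\Delta$. The truncated combination is a chain of at most $t$ averages, each of which we approximate as above. All gates are nonexpansive, so errors add along the depth of the circuit. A polynomially large $t$ makes the total error at most $\delta$. ∎

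**Lemma B.2.** *Let $S:\mathcal L(\mathcal X)\to\mathcal L(\mathcal X)$ be a min-max circuit whose outputs always have span at most $R$. In polynomial time one can find $u$ with $\|u\|_{sp}\le R$ and either $S(u)\ge u$ or $S(u)\le u$.*

*Proof.* Pad the circuit so that all input-output paths have the same length. Form a game with a vertex for each input and each gate:

- A minimum or maximum gate belongs to the corresponding player and has edges of weight zero to its inputs.
- A gate adding a constant has one edge, of that weight, to its input.
- Input $x$ has one edge, of weight zero, to output $x$.

The value of $t$ passes through the circuit, starting from input $x$, is $S^t(0)(x)$. These vectors have bounded span, so all inputs have the same mean-payoff value. Every play reaches an input, so all vertices have this value. Solve the game by Theorem 2.7.

If the value is nonnegative, fix Max's optimal strategy. The remaining graph has no negative cycle. Let $u(i)$ be the least weight of a possibly empty walk from $i$, computed by the Bellman–Ford algorithm. Then $u(i)\le\mathrm{weight}(i,j)+u(j)$ on every remaining edge. Induction through the circuit gives $u\le S(u)$ on the inputs. If the value is negative, the symmetric argument gives $u\ge S(u)$.

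Finally, replace $u$ by $S(u)$. This bounds the span and, by monotonicity, preserves the inequality. ∎

*Proof of Lemma 3.1.* Define $T(u)(x):=u(x)+L^{-1}\min_aM_{x,a}(u)$. The identity

$$u(x)+\frac{\psi(u^x(y)-w(y))}{L}=\min\Big\{u(y)-w(y),\ \frac{u(y)-w(y)}{\kappa}+\Big(1-\frac1\kappa\Big)u(x)\Big\}$$

shows that $T$ has an averaging circuit of size polynomial in that of the model.

Put $\delta=\eta/(2L)$ and $R=2H+2$, and take $\tilde T$ from Lemma B.1. Let $S(u)(x)$ be the projection of $\tilde T(u)(x)-\delta$ onto the interval

$$[\min u-H-1,\ \min u+H+1].$$

This is a min-max circuit whose outputs have span at most $R$. Let $u$ be given by Lemma B.2.

Suppose $S(u)\ge u$. Then the projection is never at its lower endpoint, so

$$T(u)\ge\tilde T(u)-\delta\ge S(u)\ge u.$$

This is (A).

Suppose instead that $S(u)\le u$. If $u(x)\le\min u+H$, the projection at $x$ is not at its upper endpoint. Hence $\tilde T(u)(x)-\delta\le u(x)$, and so $T(u)(x)\le u(x)+\eta/L$. This is (B). ∎

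### B.2 Proof of Theorem 3.2

Any returned $h$ satisfies $\mathcal G(h)\ge h+g$ by (3).

Each list has at most $N+2$ members, so $|W_x|\le(N+2)^\kappa$. Rounding and clipping keep all entries of polynomial length. Lemma 3.1 therefore gives the stated running time.

It remains to justify the final report. Suppose that $\|v\|_{sp}\le H$ and $\mathcal G(v)\ge v+g+4\eta$. We show that (A) can fail in at most $N$ rounds.

Translate $v$ so that $\min v=0$, and round it down to multiples of $\eta$. Its span is still at most $H$, and

$$F_{x,a}(v^x)\ge3\eta\qquad\text{for all }(x,a)\in\mathcal K.\tag{5}$$

**Charging the rounds.** Consider a round in which (A) fails, so that (B) holds. Choose $x\in\arg\max(v-u)$. Then $u^x\ge v^x\ge-H$, and in particular $u(x)\le\min u+H$. By (B), some action $a$ has $M_{x,a}(u)\le\eta$. Charge the round to $(x,a)$.

The entries of $v^x$ are multiples of $\eta$ in $[-H,H]$. Therefore the vector $z$ added to $Z_x$ in this round satisfies

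$$v^x\le z\le u^x.\tag{6}$$

**Progress in one round.** Fix a pair $(x,a)$. Call $w$ *good* if $w\ge v^x$, and for such $w$ put

$$D(w):=\mathbb E_{x,a}[w-v^x]\ge0.$$

Meets of good vectors are good.

Consider a round charged to $(x,a)$, and let $w\in W_x$ be good. By (1) and (5),

$$\hat F_{x,a}(w)\ge2\eta+\lambda D(w).$$

Since $M_{x,a}(u)\le\eta$ and $\psi$ is increasing, (6) gives

$$\lambda D(w)+\mathbb E_{x,a}[\psi(z-w)]\le-\eta.$$

Splitting $z-w$ into its positive and negative parts,

$$\mathbb E_{x,a}[\psi(z-w)]=\lambda\big(D(z)-D(w\wedge z)\big)-L\big(D(w)-D(w\wedge z)\big).$$

Combining the last two displays and dividing by $\lambda$ yields

$$D(z)+\frac\eta\lambda\le(\kappa-1)\big(D(w)-D(w\wedge z)\big).\tag{7}$$

In particular, $D(w)>\eta/L$. Thus no further round can be charged to $(x,a)$ once $Z_x$ contains a good vector with $D\le\eta/L$.

**Progress in $\kappa$ rounds.** Let $w_0$ be any good member of the current list $Z_x$. Let $z_1,\dots,z_\kappa$ be the vectors added to $Z_x$ in the next $\kappa$ rounds charged to $(x,a)$. They are good by (6). Put

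$$w_j:=w_0\wedge z_1\wedge\dots\wedge z_j.$$

The vector $w_{j-1}$ is a meet of at most $\kappa$ list members, so it belongs to $W_x$ in the round that produces $z_j$. Summing (7) over these rounds gives

$$\sum_{j=1}^\kappa D(z_j)\le(\kappa-1)\big(D(w_0)-D(w_\kappa)\big)\le(\kappa-1)D(w_0).$$

Hence some $z_j$ has $D(z_j)\le(1-1/\kappa)D(w_0)$. This vector is again a good member of $Z_x$.

**Counting.** The initial member $H$ is good, and $D(H)\le2H$. Since $(1-1/\kappa)^\kappa\le1/2$, the least value of $D$ over good members of $Z_x$ is at least halved by every $\kappa^2$ rounds charged to $(x,a)$. After $\kappa^2B$ such rounds, it is at most $2H\cdot2^{-B}\le\eta/L$.

Each pair is therefore charged at most $\kappa^2B$ times. So (A) fails in at most $N$ rounds, and the algorithm returns some $h$. ∎

### B.3 Proof of Theorem 4.1

Let $p_{\min}$ be the least positive transition probability. Put $\theta=\lambda p_{\min}/2$ and $\sigma=\theta^n$. Both have polynomial encoding length.

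**A drift function.** Give $o$ level $d(o)=0$. After assigning the levels below $j$, give level $j$ to each unassigned state all of whose actions leave the unassigned set with positive probability. Since the MDP is terminating, every state receives a level of at most $n$.

Set $\tau(x)=1-\theta^{d(x)}\in[0,1]$. For $x\ne o$, every action reaches a lower level with probability at least $p_{\min}$. Hence

$$\lambda\mathbb E_{x,a}[1-\tau]\ge2\theta^{d(x)}.$$

Apply (1) to $v+s\ge v+s\tau$. For all $v$, all $s\ge0$ and all $x\ne o$, we obtain

$$\begin{aligned}
\mathcal R_{x,a}(v+s\tau)&\le\mathcal R_{x,a}(v)+s\tau(x)-s\sigma,\\
\mathcal R_{x,a}(v-s\tau)&\ge\mathcal R_{x,a}(v)-s\tau(x)+s\sigma.
\end{aligned}\tag{8}$$

The second inequality is the first applied to $v-s\tau$.

**Existence and comparison.** Hold the value at $o$ equal to zero. By (8), $\mathcal G$ maps the order interval between $-(\bar C/\sigma)\tau$ and $(\bar C/\sigma)\tau$ into itself. Iteration from its lower end increases to a fixed point $V^*$, with $\|V^*\|_\infty\le\bar C/\sigma$.

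Suppose that $h(o)=0$ and $h\le\mathcal G(h)$ on $\mathcal X\setminus\{o\}$. We claim that $h\le V^*$. Otherwise

$$s:=\max_{x\ne o}\frac{h(x)-V^*(x)}{\tau(x)}>0.$$

At a maximizing $x$, (8) gives $h(x)\le\mathcal G(V^*+s\tau)(x)\le h(x)-s\sigma$, a contradiction. The claim also proves uniqueness.

**Computation.** Fix a state $y\ne o$ and a rational threshold $t$. Give $o$ one action, with cost $-t$, that moves to $y$. Call the resulting operator $\mathcal G_t$; its risk map still satisfies (1). Put $s=\varepsilon/8$, and apply Theorem 3.2 with $g=0$, $H=2\bar C/\sigma+1$ and accuracy $s\sigma$.

If it returns $h$, normalize $h(o)=0$. The inequality at $o$ and the comparison above give $t\le h(y)\le V^*(y)$.

If it reports failure, then $V^*(y)<t+2s$. Indeed, otherwise $v=V^*-s\tau$ would have span at most $H$ and would satisfy $\mathcal G_t(v)\ge v+s\sigma$, by (8) away from $o$ and directly at $o$.

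Bisection on $t$ now determines $V^*(y)$ within $\varepsilon$ using polynomially many tests.

**Discounting.** Add a terminal state $o$, and use the transition law $\gamma P(\cdot|x,a)+(1-\gamma)\delta_o$ with the risk measure

$$v\mapsto\gamma\mathcal R_{x,a}(v|_{\mathcal X})+(1-\gamma)v(o).$$

This MDP is terminating. It satisfies (1) because $\lambda\le1\le L$, and its fixed point solves the discounted equation. ∎

### B.4 Proof of Theorem 4.2

Define $\theta$ and $\sigma$ as in Appendix B.3 for the given MDP, and put $H_0=2n\bar C/\sigma$. Choose $\gamma$ with $(1-\gamma)/\gamma=\varepsilon/(2H_0)$.

Let $V=\gamma\mathcal G(V)$, which is the discounted equation with costs $\gamma c$. Then $\|V\|_\infty\le\gamma\bar C/(1-\gamma)$, so

$$\mathcal G(V)-V=\frac{1-\gamma}{\gamma}V\ge-\bar C.\tag{9}$$

Put $b=\max V-V\ge0$. For every $(x,a)$, (1) and (9) give

$$V(x)-\bar C\le\bar C+\max V-\lambda\mathbb E_{x,a}[b].$$

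Hence $2\theta\,b(y)\le b(x)+2\bar C$ whenever $P(y|x,a)>0$. Every state can be reached from a maximizer of $V$ in fewer than $n$ steps, so $\|V\|_{sp}\le H_0$. By (9), $\mathcal G(V)-V$ has span at most $\varepsilon/2$.

Use Theorem 4.1 to compute $h$ within $\varepsilon/20$ of $V$. Estimate every $c(x,a)+\mathcal R_{x,a}(h)-h(x)$ within $\varepsilon/20$. Let $\pi$ minimize these estimates at each state, and let $g$ be the minimum estimate at one fixed state. Nonexpansiveness gives

$$\|\mathcal G(h)-h-g\|_\infty\le3\varepsilon/4,\qquad \mathcal G^\pi(h)\le\mathcal G(h)+\varepsilon/10.$$

This proves the first assertion. The second follows by iterating, since $\mathcal G^{\pi'}\ge\mathcal G$ for every decision rule $\pi'$. ∎

### B.5 Proof of Theorem 4.3

An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal end components are disjoint and can be computed in polynomial time (de Alfaro, 1997). Call a state-action pair *internal* if it belongs to one of them. Partition $\mathcal X$ into *classes*: the maximal end components and the remaining single states.

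Put $\delta=\varepsilon/6$. Apply Theorem 4.2 with accuracy $\delta$ to each maximal end component $C$, obtaining $(g_C,h_C,\pi_C)$.

**The quotient.** Form an MDP whose states are the classes and a terminal state $o$, with two kinds of actions:

- Each non-internal pair $(x,a)$ is an action of the class of $x$. It has cost zero, the transition law induced by $P(\cdot|x,a)$, and risk measure $\mathcal R^\infty_{x,a}$.
- Each maximal end component $C$ has a *stop* action, with cost $g_C$, that moves to $o$.

We identify functions on classes with functions on $\mathcal X$ that are constant on classes. The quotient satisfies (1).

It is also terminating. Otherwise, some nonempty set of classes would have at each class a non-internal action that stays in the set. A bottom strongly connected component of these actions, together with the internal actions of its classes, would be an end component containing a non-internal pair. This is impossible.

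Let $\chi$ be the fixed point of the quotient, and let $\tau$ and $\sigma$ be its quantities from (8). By Theorem 4.1, we can approximate $\chi$ and select in each class an action whose value at $\chi$ is within $\sigma\delta$ of the minimum. On the classes, define

$$\chi^\pm:=\chi\pm(2\delta\tau+\delta).$$

By (8), every non-internal pair satisfies the first inequality below, and every selected non-internal pair satisfies the second:

$$\mathcal R^\infty_{x,a}(\chi^-)>\chi^-(x),\qquad \mathcal R^\infty_{x,a}(\chi^+)<\chi^+(x).\tag{10}$$

Moreover, $g_C-\delta\ge\chi^-(C)$ for every maximal end component, and $g_C+\delta\le\chi^+(C)$ whenever stop is selected.

**Lower bound.** Let $h=h_C$ on each maximal end component and $h=0$ elsewhere. We claim that, for all sufficiently large $t$ and all $(x,a)$,

$$c(x,a)+\mathcal R_{x,a}(t\chi^-+h)\ge(t+1)\chi^-(x)+h(x).$$

For an internal pair, $\chi^-$ is constant on the successors, so the claim follows from the inequality for $(g_C,h_C)$. For a non-internal pair, the left side equals $t\mathcal R^\infty_{x,a}(\chi^-)+o(t)$, and (10) applies.

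Iterating gives $\mathcal G^T(0)\ge T\chi^--O(1)$. Hence $J^*\ge\chi^-$.

**Upper bound.** We define $\pi$, and a new function $h$, class by class. If stop is selected in $C$, use $\pi_C$ and $h_C$.

If a non-internal pair $(x_C,a_C)$ is selected, play $a_C$ at $x_C$. At every other state of $C$, play an internal action that has positive probability of decreasing the graph distance to $x_C$. These actions form a terminating MDP with terminal state $x_C$. Let $h$ on $C$ be a large multiple of its drift function. By (8), a sufficiently large multiple ensures

$$\mathcal G^\pi(h)(x)\le h(x)+\chi^+(C)\qquad\text{for }x\in C\setminus\{x_C\}.$$

Using (10) at the states $x_C$, we obtain

$$\mathcal G^\pi(t\chi^++h)\le(t+1)\chi^++h$$

for all sufficiently large $t$. Hence $J_\infty(\pi)\le\chi^+$.

Altogether,

$$\chi-3\delta\le J^*\le J_\infty(\pi)\le\chi+3\delta.$$

Take $\hat J$ to be any approximation of $\chi$ within $\delta$. ∎

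### B.6 Proof of Theorem 5.1

A *$\rho$-gate* maps $(v_1,\dots,v_k)$ to the risk of the law with mass $p_j$ at $v_j+c_j$, for rational $p_j$ and $c_j$. It is realized by a state with one action, followed by auxiliary states that charge the costs $c_j$. A minimum is realized by a choice between two actions. The task is to realize a maximum.

**Step 1: Convex combinations.** Let $\mathcal C$ be the set of locally uniform limits of acyclic circuits of $\rho$-gates. It is closed under composition and under adding constants.

We use independent background noise to remove local risk aversion, an effect studied by Mu et al. (2024). By (1) and law invariance, $\rho$ is $L$-Lipschitz in the 1-Wasserstein distance.

Let $|Y|\le A$, and let $U$ be independent of $Y$ and uniform on $[0,k]$, where $k>2A$ is an integer. The distribution functions of $U+Y$ and $U+\mathbb EY$ agree outside two intervals of length $2A$. On these intervals they differ by at most $2A/k$. The Wasserstein distance is therefore at most $8A^2/k$.

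Round $U$ down to a multiple $U_k$ of $1/k$. Then

$$\rho(U_k+Y)-\rho(U_k)\longrightarrow\mathbb EY$$

uniformly over $|Y|\le A$. So $\mathcal C$ contains all convex combinations.

**Step 2: An amplifier.** Consider the functions $\phi$ for which $(a,b)\mapsto(a+b)/2+\phi(a-b)$ belongs to $\mathcal C$. They are $1/2$-Lipschitz and form a closed convex set. This set is invariant under translating the argument or the value, and it contains all linear functions with slope in $[-1/2,1/2]$.

Since $\rho$ is not concave, there are $X$ and $Y$ for which $d\mapsto\rho(X+dY)$ is not concave. By translation invariance and rescaling, we may take $0\le Y\le1$. The map $(a,b)\mapsto\rho(X+aY+b(1-Y))$ belongs to $\mathcal C$, so the set contains a non-concave function.

Mollifying gives a smooth member $\phi_1$ with $\phi_1''(d_0)>0$ at some $d_0$. Then

$$\phi_2(d):=\tfrac12\big(\phi_1(d_0+d)-\phi_1(d_0)-\phi_1'(d_0)d\big)$$

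is also a member. There are rationals $\beta,r>0$ such that $\beta d^2\le\phi_2(d)\le2\beta d^2$ for $|d|\le2r$.

Fix an actual circuit $\Phi(a,b)=(a+b)/2+\phi(a-b)$ with $|\phi-\phi_2|\le\beta r^2/100$ on $[-2r,2r]$, and put $\alpha=\beta r/40$. All these objects depend only on $\rho$.

Given a rational $t\in(0,r]$, let $k=\lceil r/(4t)\rceil$. Then $kt\in[r/4,5r/4]$, and

$$\phi(kt)-\phi(0)\ge\beta r^2/25\ge(\beta r/32)\,kt.$$

Bisect the index range, each time keeping the part with the larger estimated chord slope. With sufficiently accurate evaluations, this finds $s\in\{0,t,\dots,(k-1)t\}$ with $\phi(s+t)-\phi(s)\ge\alpha t$. Since $0\le s\le r/4$, we also have

$$\phi(s-r)-\phi(s)\ge\beta r^2\left(\tfrac9{16}-\tfrac2{16}-\tfrac1{50}\right)\ge\alpha r.$$

Let $\Phi_t(a,b)=\Phi(a+s/2,\,b-s/2)-q$, where $q$ is a rational within $\alpha t/6$ of $\phi(s)+\alpha t/2$. Then

$$\Phi_t(a,b)-\frac{a+b}2\quad
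\begin{cases}
\le-\alpha t/3&\text{if }a=b,\\
\ge\alpha t/3&\text{if }a-b\in\{t,-r\}.
\end{cases}\tag{11}$$

**Step 3: A maximum gadget.** Given $Z\ge r$, put $p=r/(4LZ)$ and

$$d_j=\frac r2\Big(1+\frac\alpha2\Big)^{j-k},\qquad 1\le j\le k,$$

where $k\ge2$ is least such that $d_1\le\lambda p/2$. Then $k=O(\log(2+Z))$ and $d_1=\Omega(1/Z)$. Fix an integer $K$ with $K\ge1+\sum_jd_j$ for every $Z$. This is possible because the sum is geometric.

The gadget has inputs $a,b$, an output node $y$ and two arms. The arm of $a$ has nodes $u_1,\dots,u_k$, and we write $u_{k+1}:=y$. Each node has a gate:

- The gate of $u_1$ is $\rho$ applied to the law with mass $p$ at $a$ and mass $1-p$ at $u_2$.
- For $2\le j\le k$, the gate of $u_j$ is $\Phi_{t_j}(u_{j-1},u_{j+1})$, where $t_j=d_{j-1}+d_j$.

The arm of $b$ is a copy with nodes $u_j'$. The gate of $y$ is $\Phi_r(u_k,u_k')$.

We claim that, for some $\varepsilon_0=\Omega(1/Z)$:

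1. If $\max\{a,b\}\ge y+K$ and $\min\{a,b\}\ge y-Z$, the arms can be assigned values so that every gate exceeds the value of its node by at least $\varepsilon_0$.
2. If $\max\{a,b\}\le y-K$, they can be assigned values so that every gate is below the value of its node by at least $\varepsilon_0$.

By translation, take $y=0$. For the second claim, give all arm nodes the value zero, and use (1) and (11).

For the first claim, set $u_j=\sum_{i\ge j}d_i$ on the arm of the larger input. By (1), its first gate is at least $u_2+\lambda p\ge u_1+\lambda p/2$. By (11), each later gate is at least

$$u_j-\frac{d_j-d_{j-1}}2+\frac{\alpha t_j}3\ge u_j+\frac{\alpha t_j}6.$$

On the other arm, set $u_j=-(k+1-j)r/2$. Its first gate is at least $u_2-LpZ=u_1+r/4$. Each later gate has inputs with difference $-r$ and mean $u_j$, so (11) applies. Finally, the inputs of the output gate have difference $\pm r$ and mean zero, so (11) applies there too. This proves the claim.

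**Step 4: Encoding the game.** Split vertices using edges of weight zero so that all out-degrees are at most two. This preserves the sign of the value and leaves $n'=O(m)$ vertices. The value of $i_0$ is now either nonnegative or at most $-1/n'$.

Put $K'=5K$, and replace each weight $w$ by $K'(2n'w+1)$. The value of $i_0$ becomes at least $K'$ or at most $-K'$, respectively.

Let $W'=K'(2n'W+1)$ and $R=2n'W'+K'$. Let $\Gamma(u)(i)$ be the maximum or minimum, according to the owner of $i$, of $\mathrm{weight}(i,j)+u(j)$ over the outgoing edges. Define

$$S(u)(i)=\min\big\{u(i_0)+R,\ \max\{u(i_0)-R,\ \Gamma(u)(i)\}\big\}.$$

Suppose the value of $i_0$ is at least $K'$. Fix Max's optimal strategy, and consider the vertices reachable from $i_0$. After subtracting $K'$ from the weights, this subgraph has no negative cycle. Least walk weights therefore give values $u(i)\in[-2n'W',0]$ with $\Gamma(u)(i)\ge u(i)+K'$ on the subgraph. Set $u(i)=u(i_0)-R-K'$ elsewhere. Then

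$$S(u)\ge u+K',\qquad\|u\|_{sp}\le2R.$$

In the other case, the symmetric argument gives $S(u)\le u-K'$ with the same span bound.

Each coordinate of $S$ is a circuit of constant size and height at most four. Create a state for each gate, and a state for each variable $u(i)$ that moves at zero cost to the output gate of $S(u)(i)$.

In the first case, assign to a gate of height $j$ its value at $u$ minus $jK$. Every operation then exceeds the value of its state by at least $K$, and all values lie within some $Z=O(R)=O(m^2W)$ of each other. In the second case, add $jK$ instead.

Replace each maximum by the gadget of Step 3, and each $\Phi_t$ by its circuit of constant size. Spread the slack $\varepsilon_0$ over the levels of that circuit in the same way. We obtain an MDP with $O(m\log(mW))$ states and a function $h$ satisfying

$$\mathcal G(h)\ge h+\varepsilon\quad\text{in the first case},\qquad \mathcal G(h)\le h-\varepsilon\quad\text{in the second},$$

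where $\varepsilon=\Omega(1/Z)$. Iterating gives the stated bounds on $J^*$, using a policy that is greedy for $h$ in the second case.

Every state can reach $i_0$, so deleting the states that are not reachable from $i_0$ leaves a communicating MDP. The gadget is built once, in time $\mathrm{polylog}(mW)$, and is copied $O(m)$ times. ∎
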